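# Hidden Convexity in Augmented Lagrangians Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

For minimizing $f_0(x)+g(F(x))$ in finite dimensions, with $f_0$ and $F$ of class $\mathcal C^1$ and $g$ convex, Rockafellar identified variational sufficiency with local convexity-concavity of the augmented Lagrangian. That equivalence is extended here to Hilbert spaces, to every lower semicontinuous $f_0$, and to every $F$ having a concave modulus of continuity $\omega$ with $\int_0^1 t\,\omega(t)^{-4}\,dt=\infty$. Convexity of the Lagrangian is then meant in a variational sense, which reduces to the ordinary one for smooth data. When $F$ has finitely many components, $g$ need only be prox-regular and prox-bounded. The characterizations of strong variational sufficiency extend under the same assumptions. The integral test is exact in this Hilbert space setting: for every concave modulus that violates it, the equivalence fails for a problem in a separable Hilbert space with one equality constraint.

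**Keywords:** *variational sufficiency, augmented Lagrangians, local duality, variational convexity, tilt stability, nonsmooth optimization, moduli of continuity*

## 1 Introduction

A nonconvex minimization problem can behave like a convex one when both its variables and its multipliers are kept near a solution. Rockafellar [13] made this precise for the problem

$$\text{minimize } f_0(x)+g(F(x)), \tag{1.1}$$

posed in finite dimensions with $f_0,F\in\mathcal C^1$ and $g$ closed proper convex. By his Theorem 1, the variational sufficient condition for local optimality holds exactly when the augmented Lagrangian is locally convex-concave at high levels of augmentation. His Theorem 2 ties the strong version of the condition to strong convexity and to augmented tilt stability. He closes by proposing an extension that would admit a geometric constraint on $x$.

Our aim is to find out how much smoothness these two theorems need. It turns out that $f_0$ needs none, so that it can include the indicator of any closed set. For $F$ there is a definite borderline, far below Lipschitz continuity.

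Let $X$ and $U$ be real Hilbert spaces, with inner products written as dots. We work with the problem

$$(P)\qquad \text{minimize }\varphi(x,u)\text{ subject to }u=0,$$

where $\varphi:X\times U\to(-\infty,\infty]$ is lower semicontinuous (lsc). With $f_0$ and $g$ proper lsc and $F$ continuous, (1.1) is the *composite case*

$$\varphi(x,u)=f_0(x)+g(F(x)+u). \tag{1.2}$$

The augmented objective and the augmented Lagrangian at level $r>0$ are

$$\varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2,\qquad l_r(x,y)=\inf_u\{\varphi_r(x,u)-y\cdot u\}. \tag{1.3}$$

The function $l_r$ is always concave in $y$. In the composite case,

$$l_r(x,y)=f_0(x)+g^r(F(x)+r^{-1}y)-\tfrac1{2r}|y|^2,\qquad g^r(w)=\inf_z\{g(z)+\tfrac r2|z-w|^2\}. \tag{1.4}$$

By a *modulus* we mean a concave increasing homeomorphism $\omega$ of $[0,\infty)$. The condition on which everything will depend is

$$\int_0^1\frac{t}{\omega(t)^4}\,dt=\infty. \tag{1.5}$$

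A modulus behaving near $0$ like $t^{1/2}(\log\frac1t)^a$, for instance, satisfies it exactly when $a\le\frac14$. Fubini's theorem turns (1.5) into $\int_0^1\omega^{-1}(\rho)^2\rho^{-5}d\rho=\infty$. Because $\omega^{-1}$ is monotone, it follows for any geometric sequence $\rho_j\searrow0$ that

$$\text{(1.5) holds}\iff \sum\nolimits_j\omega^{-1}(\rho_j)^2/\rho_j^4=\infty. \tag{1.6}$$

Much of the work since [13] has kept the data smooth and developed second-order criteria and stability results, as in [15], [9] and [4]. Benko and Rockafellar [1] derive solution stability from strong variational sufficiency for general $\varphi$ in finite dimensions, under a constraint qualification. Xie, Yang and Li [16] use a Lagrangian with a constraint set and linear $F$ to analyze ADMM. Closest to our theme, Khanh, Mordukhovich and Phat [8] characterize variational convexity of a prox-regular function by local convexity of its Moreau envelopes. This corresponds to $f_0=0$ and $F=I$ in (1.4); see also [7] for infinite dimensions. We know of no Lagrangian characterization for general lsc $f_0$ or nondifferentiable $F$.

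The proof in [13] matches subgradients of $\varphi_r$ with gradients of $l_r$ by a chain rule. Standard calculus can still do this when $F$ is Lipschitz continuous. Beyond that, there are the dualization rules of Rockafellar [11] and Ioffe [5], but they take convex hulls. A convex hull of large subgradients may contain small ones, so those rules lose the localization on which variational convexity rests. We will instead construct descent paths, choosing multipliers by forecasting the path at many scales at once.

**Subgradients and first-order optimality.** Throughout, $\partial$ denotes *regular* subgradients: $z\in\partial f(w)$ means $f(w')\ge f(w)+z\cdot(w'-w)+o(|w'-w|)$. The subgradient is *proximal* if the error term can be taken to be $-\frac K2|w'-w|^2$ locally. We fix $\bar x$ and $\bar y$ satisfying the first-order condition

$$(0,\bar y)\in\partial\varphi(\bar x,0),\qquad\text{and put }\ \bar\varphi=\varphi(\bar x,0). \tag{1.7}$$

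Two standard facts about an lsc function $f$ on a Hilbert space will be used; see [2].

*Ekeland's principle.* Let $B$ be closed, $\alpha,\beta>0$, and $w\in B$ with $f(w)\le\inf_Bf+\alpha\beta<\infty$. Then some $w'\in B$ with $|w'-w|\le\beta$ and $f(w')\le f(w)$ minimizes $f+\alpha|\cdot-w'|$ over $B$.

*Fuzzy sum rule.* Let $h$ be convex and Lipschitz continuous, and let $f+h$ have a finite local minimum at $w$. For every $\theta>0$ there are $w_1,w_2$ within $\theta$ of $w$, a proximal subgradient $z_1$ of $f$ at $w_1$, and $z_2\in\partial h(w_2)$, such that $|f(w_1)-f(w)|<\theta$ and $|z_1+z_2|<\theta$.

In particular, every regular subgradient is a norm limit of proximal subgradients at nearby points, with convergence of function values.

The characterizations are in Section 2. They draw on a result about max functions that is proved independently in Section 3. Section 4 shows that (1.5) cannot be weakened.

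## 2 Variational sufficiency and local duality for nonsmooth data

For a given level $r$, let $\mathcal G_\varepsilon$ consist of the quadruples $(x,u,v,y)$ with

$$(v,y)\in\partial\varphi_r(x,u),\qquad |x-\bar x|,\ |u|,\ |v|,\ |y-\bar y|<\varepsilon,\qquad \varphi_r(x,u)<\bar\varphi+\varepsilon.$$

For $s,t\ge0$, say that $\varphi_r$ has property $V(s,t)$ if, for some $\varepsilon>0$,

$$\begin{gathered}\varphi_r(x',u')\ge\varphi_r(x,u)+v\cdot(x'-x)+y\cdot(u'-u)+\tfrac s2|x'-x|^2+\tfrac t2|u'-u|^2\\ \text{whenever }(x,u,v,y)\in\mathcal G_\varepsilon,\ \ |x'-\bar x|<\varepsilon,\ \ |u'|<\varepsilon.\end{gathered} \tag{2.1}$$

**Definition** (variational sufficiency)**.** *The function $\varphi_r$ is variationally convex if it has $V(0,0)$, and variationally strongly convex if it has $V(s,s)$ for some $s>0$. Variational sufficiency, or its strong version, holds if the corresponding property holds for some $r>0$.*

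In finite dimensions this agrees with the definition in [13]. There (2.1) passes to limiting subgradients by taking limits. Such a localized subgradient inequality is equivalent to the existence of a convex, or strongly convex, local minorant with the same localized subgradients and values; see [12] and [3, Theorem 2.7]. In Hilbert spaces we adopt the inequality, with regular subgradients, as the definition.

Since $(v,y)\in\partial\varphi_{r+t}(x,u)$ if and only if $(v,y-tu)\in\partial\varphi_r(x,u)$, expanding the square shows that

$$V(s,0)\text{ for }\varphi_r\ \Longrightarrow\ V(s,t)\text{ for }\varphi_{r+t}. \tag{2.2}$$

Our replacement for smoothness concerns only the minimization in (1.3).

**Definition** ($\omega$-regularity)**.** *The function $\varphi$ is $\omega$-regular at level $r$ if there are an open convex neighborhood $\mathcal X\times\mathcal Y$ of $(\bar x,\bar y)$, a set $D\subset\mathcal X$ and a constant $\kappa$ with the following properties.*

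(i) *For $y\in\mathcal Y$, the function $l_r(\cdot,y)$ is lsc on $\mathcal X$, finite on $D$, and $\infty$ on $\mathcal X\setminus D$.*

(ii) *For $(x,y)\in D\times\mathcal Y$, the infimum in (1.3) is attained at a unique point $u(x,y)$, and*

$$|u(x',y')-u(x,y)|\le\omega(|x'-x|)+\kappa|y'-y|. \tag{2.3}$$

(iii) *For small $\varepsilon$, every $(x,u,v,y)\in\mathcal G_\varepsilon$ has $u=u(x,y)$.*

By (1.7) and (iii), $u(\bar x,\bar y)=0$. Also, $-u(x,\cdot)$ is a continuous selection of supergradients of the concave function $l_r(x,\cdot)$. Therefore $\nabla_yl_r(x,y)=-u(x,y)$ on $D\times\mathcal Y$.

**Example 1** (regular models)**.** *In* (a) *and* (b)*, consider the composite case with any proper lsc $f_0$ and with $|F(x')-F(x)|\le\omega(|x'-x|)$ near $\bar x$.*

(a) *If $g$ is convex, then $\varphi$ is $\omega$-regular at every level $r>0$.*

(b) *Let $\dim U<\infty$, and let $g$ be prox-bounded and prox-regular at $F(\bar x)$ for $\bar y$. Then $\varphi$ is $c\omega$-regular, for some $c>0$, at every sufficiently high level.*

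(c) *Any $\varphi$ that is convex in $u$ and Lipschitz continuous near $(\bar x,0)$ is regular at every level $r>0$, with a modulus $c\sqrt t$.*

**Detail.** In the composite case, the minimizers in (1.3) are given by $u=P(F(x)+r^{-1}y)-F(x)$, where $P(w)$ is the set of minimizers defining $g^r(w)$.

(a) Here $P$ and $I-P$ are single-valued and nonexpansive, and $g^r$ is continuous. This gives (i) and (ii) with $D=\mathcal X\cap\operatorname{dom}f_0$. Convexity in $u$ gives (iii).

(b) We apply [14, 13.37] to $g$ tilted by $\bar y$. For large $r$, it says that $P$ is single-valued and Lipschitz continuous near $F(\bar x)+r^{-1}\bar y$, with $\nabla g^r=r(I-P)$ there. This gives (i) and (ii).

It also says that $P(z+r^{-1}\eta)=z$ when $\eta\in\partial g(z)$ and $(z,\eta,g(z))$ is near $(F(\bar x),\bar y,g(F(\bar x)))$. For $(x,u,v,y)\in\mathcal G_\varepsilon$ with $\varepsilon$ small, the pair $z=F(x)+u$, $\eta=y-ru$ qualifies, because $f_0$ and $g$ are lsc. That yields (iii).

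(c) Let $\ell$ be a Lipschitz constant on $\{|x-\bar x|\le a,\ |u|\le a\}$. We have $\varphi_r(\bar x,u)-\bar y\cdot u\ge\bar\varphi+\frac r2|u|^2$. Hence, for $(x,y)$ near $(\bar x,\bar y)$, the strongly convex function minimized in (1.3) is larger on $|u|=a$ than at $0$. Its unique minimizer thus has $|u|<a$, and $l_r(\cdot,y)$ is Lipschitz continuous. Adding the strong convexity inequalities at two minimizers gives

$$r|u'-u|^2\le2\ell|x'-x|+|y'-y||u'-u|,$$

which implies (2.3). Again (iii) comes from convexity. □

On the Lagrangian side, let $\mathcal L_\varepsilon$ consist of the triples $(x,y,v)$ with

$$v\in\partial_xl_r(x,y),\qquad |x-\bar x|,\ |y-\bar y|,\ |v|<\varepsilon,\qquad l_r(x,y)<\bar\varphi+\varepsilon.$$

The property of interest is that, for some $\varepsilon>0$,

$$l_r(x',y)\ge l_r(x,y)+v\cdot(x'-x)+\tfrac s2|x'-x|^2\quad\text{when }(x,y,v)\in\mathcal L_\varepsilon,\ |x'-\bar x|<\varepsilon. \tag{2.4}$$

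For $s=0$, this is variational convexity of $l_r(\cdot,y)$, uniformly in $y$.

**Theorem 1** (Lagrangian characterization without smoothness)**.** *Under (1.7), let $\varphi$ be $\omega$-regular at level $r$ for a modulus satisfying (1.5). The following are equivalent.*

(a) *$\varphi_r$ is variationally convex.*

(b) *Property (2.4) holds with $s=0$.*

(c) *There exist $\varepsilon>0$, an open convex neighborhood $\mathcal X_0\times\mathcal Y_0$ of $(\bar x,\bar y)$, and a finite convex-concave function $\lambda\le l_r$ on that neighborhood such that, for $(x,y)\in\mathcal X_0\times\mathcal Y_0$ and $|v|<\varepsilon/2$,*

$$v\in\partial_x\lambda(x,y)\iff(x,y,v)\in\mathcal L_\varepsilon,\quad\text{and then }\lambda(x,y)=l_r(x,y).$$

*They imply that $(\bar x,\bar y)$ is a local saddle point of both $l_r$ and $\lambda$. More generally, for each $s\ge0$, property $V(s,0)$ for $\varphi_r$ is equivalent to (2.4) with the same $s$.*

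**Proof.** We start with the last assertion, which contains the equivalence of (a) and (b).

Suppose (2.1) holds with $t=0$. Take $(x,y,v)\in\mathcal L_{\varepsilon'}$ with $\varepsilon'$ small, and let $u=u(x,y)$. The inequality $\varphi_r(x',u')-y\cdot u'\ge l_r(x',y)$ is an equation at $(x,u)$, so $(v,y)\in\partial\varphi_r(x,u)$. By (2.3), $u$ is small, and $\varphi_r(x,u)=l_r(x,y)+y\cdot u$. Hence $(x,u,v,y)\in\mathcal G_\varepsilon$. For $x'\in D$ near $\bar x$, substituting $u'=u(x',y)$ in (2.1) gives (2.4). For $x'\notin D$ there is nothing to prove.

Conversely, assume (2.4) and take $(x_0,u_0,v,y_0)\in\mathcal G_{\varepsilon'}$. If $\varepsilon'\le\varepsilon$ is small enough, then $u_0=u(x_0,y_0)$ and $l_r(x_0,y_0)<\bar\varphi+\varepsilon$. We will show that

$$\varphi_r(x',u')-y_0\cdot u'\ge\varphi_r(x_0,u_0)-y_0\cdot u_0+v\cdot(x'-x_0)+\tfrac s2|x'-x_0|^2 \tag{2.5}$$

for $|x'-\bar x|<\varepsilon$ and all $u'$. By approximation, we may suppose that $(v,y_0)$ is a proximal subgradient, with some constant $K>0$. For a small closed ball $Y\subset\mathcal Y$ around $y_0$, define

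$$L(x,y)=l_r(x,y)+y\cdot u_0-v\cdot x-\tfrac1{2K}|y-y_0|^2,\qquad\Lambda(x)=\max_{y\in Y}L(x,y).$$

For $x,x'\in D$, the function $L(x,\cdot)$ is strongly concave with modulus $1/K$. By (2.3), the difference $L(x',\cdot)-L(x,\cdot)$ has Lipschitz constant $\omega(|x'-x|)$.

At $x_0$ the maximizer is $y_0$. Consequently, the maximizer $y$ at any $x\in D$ satisfies $|y-y_0|\le2K\omega(|x-x_0|)$. For $x$ near $x_0$ it is interior to $Y$, so that $y-y_0=-K(u-u_0)$ for $u=u(x,y)$. In particular $u$ is near $u_0$, and the proximal inequality gives

$$\Lambda(x)=\varphi_r(x,u)-y_0\cdot(u-u_0)+\tfrac K2|u-u_0|^2-v\cdot x\ \ge\ \Lambda(x_0)-\tfrac K2|x-x_0|^2.$$

Thus $0\in\partial\Lambda(x_0)$. Apply Theorem 3 of the next section, letting its tolerance and the radius of $Y$ tend to $0$. This produces $(x_k,y_k,v_k)\to(x_0,y_0,v)$ with

$$v_k\in\partial_xl_r(x_k,y_k),\qquad\limsup\nolimits_k l_r(x_k,y_k)\le l_r(x_0,y_0).$$

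Since $l_r(\cdot,y_0)$ is lsc and $\nabla_yl_r$ is locally bounded, in fact $l_r(x_k,y_k)\to l_r(x_0,y_0)$. Eventually $(x_k,y_k,v_k)\in\mathcal L_\varepsilon$, and then

$$\varphi_r(x',u')-y_k\cdot u'\ge l_r(x',y_k)\ge l_r(x_k,y_k)+v_k\cdot(x'-x_k)+\tfrac s2|x'-x_k|^2.$$

The limit is (2.5), which establishes $V(s,0)$. Taking (2.5) at $(\bar x,0,0,\bar y)$, and taking $u=0$ in (1.3), we also get the saddle inequalities

$$l_r(x,\bar y)\ge\bar\varphi+\tfrac s2|x-\bar x|^2\ \text{ for }|x-\bar x|<\varepsilon,\qquad l_r(\bar x,y)\le\bar\varphi\ \text{ for all }y. \tag{2.6}$$

Clearly (c) implies (b), so it remains to construct $\lambda$ from (b). Shrink $\varepsilon\in(0,1)$ until (2.4) and (2.6) hold on the closed $\varepsilon$-ball $B$ around $\bar x$, with $B\subset\mathcal X$. Arrange also that $u(x,y)$ is defined and has norm at most $1$ when $x\in B\cap D$ and $|y-\bar y|\le\varepsilon$. Put $\delta=\varepsilon/2$ and

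$$\lambda(x,y)=\inf_{x'\in B}\{l_r(x',y)+\delta|x-x'|\}.$$

Let $\mathcal X_0$ and $\mathcal Y_0$ be the open balls around $\bar x$ and $\bar y$ with radii $\varepsilon/4$ and $\delta\varepsilon/4$. There $\lambda$ is concave in $y$, satisfies $\lambda\le l_r$, and obeys

$$\bar\varphi-|y-\bar y|\ \le\ \lambda(x,\bar y)-|y-\bar y|\ \le\ \lambda(x,y)\ \le\ \bar\varphi+\delta|x-\bar x|. \tag{2.7}$$

Fix $(x,y)\in\mathcal X_0\times\mathcal Y_0$ and a small $\theta>0$. Ekeland's principle gives a point $x'$ that attains the infimum within $\theta$ and minimizes $l_r(\cdot,y)+\delta|x-\cdot|+\theta|\cdot-x'|$ over $B$. We have

$$l_r(x',y)+\delta|x-x'|<\bar\varphi+\delta\varepsilon/4,\qquad l_r(x',y)>\bar\varphi-\delta\varepsilon/4.$$

So $|x-x'|<\varepsilon/2$, and $x'$ is interior to $B$. The fuzzy sum rule supplies $(x_1,y,v_1)\in\mathcal L_\varepsilon$ and a pair $(x_2,v_2)$ with

$$|v_2|\le\delta,\qquad v_2\cdot(x-x_2)=\delta|x-x_2|,\qquad|v_1-v_2|<2\theta.$$

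Here $x_1,x_2$ are within $\theta$ of $x'$, and $l_r(x_1,y)$ is within $\theta$ of $l_r(x',y)$. By (2.4), uniformly for $z\in B$,

$$l_r(z,y)\ge\lambda(x,y)+v_2\cdot(z-x)-O(\theta).$$

Because $|v_2|\le\delta$, the right side also bounds $\lambda(z,y)$ from below. Hence $\lambda(\cdot,y)$ is, on $\mathcal X_0$, the supremum of its affine minorants, and so is convex.

Now let $|v|<\delta$. If $(x,y,v)\in\mathcal L_\varepsilon$, then (2.4) similarly gives $\lambda(z,y)\ge l_r(x,y)+v\cdot(z-x)$. Therefore $\lambda(x,y)=l_r(x,y)$ and $v\in\partial_x\lambda(x,y)$.

If instead we know that $v\in\partial_x\lambda(x,y)$, we test that subgradient at $x+\mu(x'-x)$ for a fixed small $\mu>0$. This yields

$$\lambda(x,y)+\mu(\delta-|v|)|x'-x|\le l_r(x',y)+\delta|x-x'|\quad\text{for all }x'\in B.$$

Minimizing sequences therefore converge to $x$, and lower semicontinuity gives $\lambda(x,y)=l_r(x,y)$. Together with $\lambda\le l_r$ and (2.7), this puts $(x,y,v)$ in $\mathcal L_\varepsilon$.

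Finally, (2.6) puts $(\bar x,\bar y,0)$ in every $\mathcal L_\varepsilon$. Any $\lambda$ as in (c) thus satisfies $\lambda(x,\bar y)\ge\bar\varphi\ge\lambda(\bar x,y)$. □

In each case of Example 1, with (1.5) assumed in the first two, (2.2) now shows that variational sufficiency is equivalent to having (b), or (c), at all sufficiently high levels.

**Local primal and dual problems.** *Under the conditions of Theorem 1, $\bar x$ minimizes the convex function $\sup_{y\in\mathcal Y_0}\lambda(\cdot,y)$ over $\mathcal X_0$, while $\bar y$ maximizes the concave function $\inf_{x\in\mathcal X_0}\lambda(x,\cdot)$ over $\mathcal Y_0$. Both optimal values equal $\bar\varphi$.*

This restates the saddle property of $\lambda$, and it shows that the reduction to convex duality survives the loss of smoothness. For the strong version we adapt another concept from [13].

**Definition** (augmented tilt stability)**.** *This property holds at level $r$ if, for every sufficiently small closed ball $B$ around $\bar x$, the mapping*

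$$(v,y)\mapsto\operatorname{argmin}_{x\in B}\{l_r(x,y)-v\cdot x\}$$

*is single-valued and Lipschitz continuous near $(0,\bar y)$.*

**Theorem 2** (strong variational sufficiency without smoothness)**.** *Under (1.7), suppose that at each level $r>r_0\ge0$ the function $\varphi$ is regular with some modulus satisfying (1.5). The following are equivalent.*

(a) *Strong variational sufficiency holds.*

(b) *At some level $r>r_0$, (2.4) holds with $s>0$.*

(c) *At some level $r>r_0$, (2.4) holds with $s=0$, along with augmented tilt stability.*

*If $r$ and $s$ are as in* (b)*, augmented tilt stability holds at every level $r+t$ with $t>0$, and the minimizers satisfy*

$$|x'-x|\le\frac{|v'-v|}{s}+\frac{|y'-y|}{2\sqrt{st}}. \tag{2.8}$$

**Proof.** Theorem 1 and (2.2) make (a) and (b) equivalent.

Under (b), $\varphi_{r+t}$ has $V(s,t)$. So (2.4) and (2.6) hold with the same $s$ at level $r+t$, and we construct $\lambda$ at that level. On a small sphere $|x-\bar x|=\sigma$, (2.6) gives

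$$\lambda(x,\bar y)\ge\bar\varphi+\min\{s\sigma^2/8,\ \delta\sigma/2\}.$$

By (2.7), for $(v,y)$ near $(0,\bar y)$, the continuous convex function $x\mapsto\lambda(x,y)-v\cdot x$ is larger on that sphere than at $\bar x$. By weak compactness it has a minimizer $x$ inside. Then $(x,y,v)\in\mathcal L_\varepsilon$ and $l_{r+t}(x,y)\le\bar\varphi+\delta\sigma$. Through (2.4), $x$ is the unique minimizer of the tilted Lagrangian over any ball around $\bar x$ with radius in $[\sigma,\varepsilon]$.

For $\sigma$ small, (2.1) applies to the quadruples $(x,u(x,y),v,y)$ obtained this way. Adding two instances gives

$$s|x'-x|^2+t|u'-u|^2\le(v'-v)\cdot(x'-x)+(y'-y)\cdot(u'-u).$$

Hence $s|x'-x|^2\le|v'-v||x'-x|+|y'-y|^2/(4t)$. This proves (2.8) and (c).

Assume (c). Take a small ball $B$ within the range of (2.4), and let $1/s$ be a Lipschitz constant for the argmin mapping. That mapping selects subgradients of the convex function $m_y(v)=\sup_{x\in B}\{v\cdot x-l_r(x,y)\}$, so it gives the gradient of $m_y$ near $0$. For small $\varepsilon'$ and $(x,y,v)\in\mathcal L_{\varepsilon'}$, the point $x$ attains this supremum. Therefore, for $v'$ near $0$,

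$$m_y(v')\le m_y(v)+x\cdot(v'-v)+\tfrac1{2s}|v'-v|^2.$$

Combine this with $l_r(x',y)\ge v'\cdot x'-m_y(v')$ at $v'=v+s(x'-x)$. The result is (2.4) with $s>0$. □

**Corollary** (return to ordinary convexity)**.** *In Example 1(a) or 1(b), let $f_0$ and $F$ be $\mathcal C^1$ near $\bar x$. Variational sufficiency holds if and only if, for all large $r$, the function $l_r$ is itself convex-concave near $(\bar x,\bar y)$. The strong version corresponds to strong convexity in $x$, uniformly in $y$.*

**Proof.** Here $F$ locally has a linear modulus, which satisfies (1.5). By (1.4), $l_r$ is $\mathcal C^1$ near $(\bar x,\bar y)$, with

$$\nabla_xl_r(\bar x,\bar y)=\nabla f_0(\bar x)+\nabla F(\bar x)^*\bar y.$$

Testing (1.7) along $u=F(\bar x)-F(x)$ shows that this gradient vanishes. So $\mathcal L_\varepsilon$ contains $(x,y,\nabla_xl_r(x,y))$ for all $(x,y)$ near $(\bar x,\bar y)$. Then (2.4) is the usual gradient inequality for convexity or strong convexity. □

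The equivalences in [13, Theorems 1 and 2] are thus recovered when the spaces are finite-dimensional and $g$ is convex. Once a geometric constraint enters $f_0$, however, ordinary convexity has to give way to (2.4).

**Example 2** (need for the variational form)**.** *On $\mathbb R$, let $f_0(x)=x-x^2$ for $x\ge0$ and $f_0(x)=\infty$ otherwise, with $F=0$ and $g=0$. Strong variational sufficiency holds at $(\bar x,\bar y)=(0,0)$, but no $l_r$ is locally convex in $x$.*

**Detail.** We have $l_r(x,y)=f_0(x)-y^2/(2r)$. Near $0$, small subgradients in $x$ occur only at $x=0$, where $f_0$ grows linearly. Hence (2.4) holds for every $s$. □

## 3 Subgradients of max functions through forecasting

What Theorem 1 needed was that a stationary point of a max function is close to an almost stationary point of a *single* function in the family being maximized.

**Theorem 3** (max rule under the integral test)**.** *Let $\mathcal X\subset X$ be open, let $D\subset\mathcal X$, and let $Y\subset U$ be a closed ball. Let $L:\mathcal X\times Y\to(-\infty,\infty]$ be lsc in $x$ and finite exactly on $D\times Y$. Assume for all $x,x'\in D$ that*

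(i) *$L(x,\cdot)$ is continuous and strongly concave with modulus $1/K$;*

(ii) *$L(x',\cdot)-L(x,\cdot)$ has Lipschitz constant $\omega(|x'-x|)$, where $\omega$ satisfies (1.5).*

*Suppose that $\Lambda=\max_{y\in Y}L(\cdot,y)$ has $0\in\partial\Lambda(x_0)$. Then for every $\gamma>0$ there exist $x\in D$, $y\in Y$ and $v\in\partial_xL(x,y)$ with*

$$|x-x_0|<2\gamma,\qquad|v|<2\gamma,\qquad L(x,y)<\Lambda(x_0)+2\gamma.$$

**Proof.** Suppose the conclusion fails for some $\gamma$. Take any $T\in(0,\min\{1,\gamma\})$ such that the closed $T$-ball around $x_0$ lies in $\mathcal X$. We will find a point of this ball where $\Lambda\le\Lambda(x_0)-\gamma T/4$. As $T$ can be arbitrarily small, that contradicts $0\in\partial\Lambda(x_0)$.

*Descent for a fixed multiplier.* Let $y\in Y$, $\tau>0$, $|x-x_0|+\tau\le T$ and $\Lambda(x)<\Lambda(x_0)+\gamma$. Then

$$\text{some }x'\in D\text{ has }\ |x'-x|\le\tau\ \text{ and }\ L(x',y)\le L(x,y)-\gamma\tau/2. \tag{3.1}$$

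Otherwise, Ekeland's principle would give $x'$ within $\tau/2$ of $x$, with $L(x',y)\le L(x,y)$, that locally minimizes $L(\cdot,y)+\gamma|\cdot-x'|$. The fuzzy sum rule would then produce a triple of the excluded kind.

*The cost of a forecast.* Let $M$ be $L$ minus a convex quadratic function of $y$, and suppose $M$ is strongly concave in $y$ with modulus $1/t$. Write $\Lambda_M=\max_{y\in Y}M(\cdot,y)$. Given $\hat x\in D$, let $\hat y$ maximize $M(\hat x,\cdot)$. For $0<t'<t$, define

$$M^+(x,y)=M(x,y)-\tfrac12\Big(\frac1{t'}-\frac1t\Big)|y-\hat y|^2,\qquad\Lambda_M^+=\max_{y\in Y}M^+(\cdot,y).$$

Then $M^+$ is strongly concave with modulus $1/t'$. For $t'=0$, define $\Lambda_M^+=M(\cdot,\hat y)$. In either case we claim that

$$\Lambda_M^+(x)\le\Lambda_M(x)\le\Lambda_M^+(x)+\tfrac12(t-t')\,\omega(|x-\hat x|)^2\quad\text{for }x\in D. \tag{3.2}$$

The first inequality is clear. For the second, put $w=\omega(|x-\hat x|)$. Strong concavity at $\hat x$, together with (ii), gives

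$$M(x,y)\le M(x,\hat y)+w|y-\hat y|-\tfrac1{2t}|y-\hat y|^2\le M(x,\hat y)+\tfrac12tw^2.$$

This settles the case $t'=0$. Otherwise, let $y^*$ maximize $M(x,\cdot)$, put $\mu=t'/t$, and evaluate $M^+$ at $\hat y+\mu(y^*-\hat y)$. The subtracted term equals $\mu(1-\mu)|y^*-\hat y|^2/(2t)$, which is exactly the surplus guaranteed by strong concavity. Thus

$$\Lambda_M^+(x)\ge(1-\mu)M(x,\hat y)+\mu\Lambda_M(x)\ge\Lambda_M(x)-\tfrac12(1-\mu)tw^2,$$

and (3.2) follows.

*Construction of a path.* Put

$$\theta=\frac{\gamma}{4(K+128)},\qquad\tau_j=2^{-j}T,\qquad\delta_j=\omega^{-1}\big(\sqrt{\theta\tau_j}\big).$$

By (1.6), $\sum_j(\delta_j/\tau_j)^2=\infty$. We can therefore choose $J$ and numbers $d_j$ with

$$0<d_j\le(\delta_j/\tau_j)^2,\qquad d_0+\cdots+d_J=K. \tag{3.3}$$

Let $t_j=d_j+\cdots+d_J$, so that $t_0=K$ and $t_{J+1}=0$.

We define points $x(a)\in D$ at the multiples $a$ of $\tau_J$ up to $T$, starting from $x(a)=x_0$ for $a\le0$. Each dyadic interval $I\subset[0,T]$ of length $\tau_j$, $j\le J$, will receive a function $M_I$ with modulus $1/t_j$. The interval $[0,T]$ receives $L$.

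On reaching time $a$, process the intervals $I=[a,a+\tau_j]$ that start there, from longest to shortest. Extrapolate the path to $f_I=2x(a)-x(a-\tau_j)$, and choose $\hat x_I\in D$ with

$$|\hat x_I-f_I|\le\operatorname{dist}(f_I,D)+\delta_j.$$

Apply the forecast construction to $M_I$ and $\hat x_I$, with $t=t_j$ and $t'=t_{j+1}$. If $j<J$, pass $M_I^+$ to both halves of $I$. If $j=J$, obtain $x(a+\tau_J)$ from $x(a)$ by (3.1) with $y=\hat y_I$. The one exception is that, if $\Lambda(x(a))\ge\Lambda(x_0)+\gamma$, the path stays at $x(a)$ from then on.

Let $p_I$ be the increment of the path over $I$ divided by the length of $I$, so $|p_I|\le1$. Let $I^-$ be the interval of equal length immediately to the left of $I$. The right endpoint $b$ of $I$ satisfies $x(b)-f_I=\tau_j(p_I-p_{I^-})$. Since $x(b)\in D$, it follows that

$$|x(b)-\hat x_I|\le\delta_j+2\tau_j|p_I-p_{I^-}|.$$

Concavity gives $\omega(\delta+\sigma)^2\le2(1+\sigma^2/\delta^2)\,\omega(\delta)^2$. By (3.3), the error term in (3.2) at $x(b)$ is then at most

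$$\theta\tau_j\big(d_j+4|p_I-p_{I^-}|^2\big).$$

So the increment of $\Lambda_{M_I}$ along $I$ exceeds that of $\Lambda_{M_I}^+$ by at most this amount. For $j<J$, the latter increment is the sum of the increments of $\Lambda_{M_{I'}}$ along the two halves $I'$ of $I$. For $j=J$, it is the increment of $L(\cdot,\hat y_I)$. Summing over all intervals, we obtain

$$\Lambda(x(T))-\Lambda(x_0)\le-\tfrac12\gamma\tau_JN+\theta\Big(KT+4\sum_{j=0}^JS_j\Big),\qquad S_j=\tau_j\sum_{|I|=\tau_j}|p_I-p_{I^-}|^2, \tag{3.4}$$

where $N$ is the number of steps taken by (3.1).

*Summing the errors over all scales.* Put $e_j=\tau_j\sum_{|I|=\tau_j}|p_I|^2\le T$. The left and right halves of $I$ have mean velocities $p_I-h_I$ and $p_I+h_I$ for some $h_I$, which is $0$ when $I$ lies left of the origin. By the parallelogram law,

$$e_{j+1}-e_j=\tau_j\sum_{|I|=\tau_j}|h_I|^2.$$

The differences entering $S_{j+1}$ are $2h_I$ and $(p_I-p_{I^-})-(h_I+h_{I^-})$. The squared norm of the second is at most $\frac32|p_I-p_{I^-}|^2+6|h_I|^2+6|h_{I^-}|^2$. Hence

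$$S_{j+1}\le\tfrac34S_j+8(e_{j+1}-e_j),\qquad S_0=e_0.$$

Adding these inequalities gives $\sum_jS_j\le32T$, regardless of $J$.

The last term in (3.4) is therefore at most $\gamma T/4$. In particular $\Lambda(x(T))<\Lambda(x_0)+\gamma$, so the path never stopped and $\tau_JN=T$. Now (3.4) gives $\Lambda(x(T))\le\Lambda(x_0)-\gamma T/4$, as required. □

Two ideas in this proof come from other subjects. Choosing a regularized decision from a prediction of the next outcome is familiar from optimistic online learning [10]. The bound on $\sum_jS_j$ is an elementary form of the square function estimates for Lipschitz curves, of the kind underlying Jones's work [6].

## 4 Exactness of the integral test

It is natural to ask whether (1.5) could be relaxed by raising $r$, or by assuming the strong form of (2.4). Neither helps.

**Theorem 4** (failure for every other modulus)**.** *Let $\omega$ be a modulus violating (1.5). On $X=\ell^2\times\mathbb R$ there are a proper lsc function $f_0$ and a function $F:X\to\mathbb R$ with modulus $\omega$ for which the following holds, with $g$ the indicator of $\{0\}$. Condition (1.7) is satisfied at $(\bar x,\bar y)=(0,0)$, and (2.4) holds for every $r>0$ and $s\ge0$. Yet $\varphi_r$ is not variationally convex for any $r$.*

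**Proof.** For $j\ge1$ put

$$\rho_j=2^{-j},\qquad\delta_j=\omega^{-1}(\rho_j),\qquad a_j=\delta_j/\rho_j,\qquad w_j=(a_j/\rho_j)^2.$$

By (1.6), $W=\sum_jw_j$ is finite. The sequence $(a_j)$ is square summable, and it is nonincreasing because $\omega^{-1}$ is convex.

*A function with descent everywhere.* Let $E$ consist of the sequences $\xi$ for which some $p\in[-1,1]$ satisfies

$$z_j:=(p-\xi_j/a_j)/\rho_j\in[-\pi/2,\pi/2]\quad\text{for all }j.$$

This is a closed bounded subset of $\ell^2$, and $p=p(\xi)=\lim_j\xi_j/a_j$ is determined by $\xi$. For every $j$ we have $|p(\xi')-p(\xi)|\le\rho_j(\pi+|\xi'-\xi|/\delta_j)$. Choose $j$ with $\delta_{j+1}<|\xi'-\xi|\le\delta_j$, or use $|p|\le1$ when $|\xi'-\xi|>\delta_1$. Either way,

$$|p(\xi')-p(\xi)|\le9\,\omega(|\xi'-\xi|). \tag{4.1}$$

Define the lsc function

$$Q(\xi)=-\sum\nolimits_ja_j^2\log\cos z_j\in[0,\infty],\qquad\text{noting that }Q(0)=0.$$

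We claim that, for $\beta\ge2W+3$ and any $\eta\in\mathbb R$, the function $k=Q-\beta p^2+\eta p$ on $E$ satisfies

$$\liminf_{\xi'\to\xi}\frac{k(\xi')-k(\xi)}{|\xi'-\xi|}\le-1\quad\text{whenever }Q(\xi)<\infty\text{ and }|p(\xi)|<1. \tag{4.2}$$

Changing finitely many coordinates leaves $p$ fixed, and the partial derivative of $Q$ in $\xi_j$ is $-\sqrt{w_j}\tan z_j$. This proves (4.2) when $\sum_jw_j\tan^2z_j>1$.

In the remaining case, the numbers $e_j=\sqrt{w_j}/\cos z_j$ satisfy $\sum_je_j^2\le W+1$. Since $w_j\to0$, there are arbitrarily large $J$ with $w_j\le w_J$ for all $j>J$. For such $J$ we have $\sum_{j>J}a_j^2\le a_J^2$. Put $d=a_J$, and form $\xi^\pm$ by adding $\pm a_jd$ to each coordinate $\xi_j$ with $j>J$. Then

$$0<|\xi^\pm-\xi|\le d^2,\qquad p(\xi^\pm)=p(\xi)\pm d.$$

The numbers $z_j$ with $j>J$ are unchanged. For $j\le J$, they change by

$$\pm d/\rho_j=\pm(a_J/a_j)\,e_j\cos z_j.$$

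We have $\max_{j\le J}(a_J/a_j)e_j\to0$ as $J\to\infty$, because $e_j\to0$ and $a_j\searrow0$. So for large $J$ both points lie in $E$, and each cosine stays above half its initial value along the move. Using $(-\log\cos)''=\cos^{-2}$, we get

$$k(\xi^+)+k(\xi^-)-2k(\xi)\le4d^2\sum\nolimits_je_j^2-2\beta d^2\le-2d^2.$$

One of the two points thus lowers $k$ by at least $d^2$. This completes the proof of (4.2).

*The optimization problem.* Let $C$ consist of the origin and the points $t(\xi,1)$, with $\xi\in E$ and $0<t\le1$, for which either $t$ is a power of $\frac12$ or $|p(\xi)|=1$. This set is closed. With $b=2W+4$, define on $C$

$$f_0(t(\xi,1))=t\,[\,Q(\xi)-b\,p(\xi)^2+b+2\,],\qquad F(t(\xi,1))=c\,t\,p(\xi),$$

both being $0$ at the origin. Put $f_0=\infty$ outside $C$. Then $f_0$ is lsc and nonnegative, so (1.7) holds.

To choose $c$, let $R=\sup_{\xi\in E}|(\xi,1)|\ge1$. Concavity gives $t\omega(\sigma)\le\omega(t\sigma)$ for $t\le1$. For points $x=t(\xi,1)$ and $x'=t'(\xi',1)$ of $C$, (4.1) then yields

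$$|tp(\xi)-t'p(\xi')|\le|x-x'|+9\,\omega\big((1+R)|x-x'|\big).$$

On the bounded set $C$, this is at most a constant times $\omega(|x-x'|)$. Take $c\in(0,1]$ so small that $F$ has modulus $\omega$ on $C$. Since $\omega$ is subadditive, the formula $\inf_{x'\in C}\{F(x')+\omega(|x-x'|)\}$ extends $F$ to $X$ with the same modulus.

*Verification of (2.4).* Here $l_r=f_0+yF+\frac r2F^2$. For $x=t(\xi,1)\in\operatorname{dom}f_0$ and $|y|\le1$,

$$l_r(x,y)=t\,[\,Q-(b-\tfrac12rc^2t)p^2+cyp+b+2\,]\ \ge\ t\ \ge\ |x|/R. \tag{4.3}$$

Suppose $0<t\le2/r$. If $|p(\xi)|<1$, then (4.2) gives descent from $x$ at rate at least $1$, with $t$ held fixed. If $|p(\xi)|=1$, then along the segment from $x$ to the origin, $l_r$ has the form $At+\frac r2c^2t^2$ with $A\ge1$. This gives descent at rate at least $1/R$.

Consequently, for small $\varepsilon$, every triple in $\mathcal L_\varepsilon$ has $x=0$. At $x=0$, the linear growth in (4.3) gives (2.4) for any prescribed $s$, once $\varepsilon$ is small enough.

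*Failure of variational sufficiency.* Let $x_i=2^{-i}(0,1)$, so that $F(x_i)=0$. Because $p$ is continuous and $p(0)=0$, all points of $C$ near $x_i$ have $t=2^{-i}$. Hence $f_0(x)\ge f_0(x_i)-2^ibc^{-2}F(x)^2$ near $x_i$. Since $\varphi(x,u)$ is finite only when $u=-F(x)$, this gives

$$\varphi_r(x,u)\ge\varphi_r(x_i,0)-2^ibc^{-2}u^2\quad\text{for }x\text{ near }x_i.$$

Thus $(0,0)\in\partial\varphi_r(x_i,0)$. Moreover $\varphi_r(x_i,0)=(b+2)2^{-i}$, so $(x_i,0,0,0)$ eventually belongs to any given $\mathcal G_\varepsilon$. Inequality (2.1) with $(x',u')=(0,0)$ would then require $0\ge(b+2)2^{-i}$, which is false. □

Theorems 1 and 4 together settle the matter for convex $g$: *the Lagrangian characterization is valid for all composite problems in Hilbert spaces whose mapping $F$ has modulus $\omega$ if and only if $\omega$ satisfies (1.5).*

**Concluding remark.** The positive results hold in every dimension, but the example in Theorem 4 uses infinitely many orthogonal directions. Whether (1.5) is also the exact borderline in finite dimensions is not decided here. Nor have we extended the second-derivative criteria of [13, Sections 3 and 4], which call for more structure than a modulus of continuity supplies.
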